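# Programme Size in LTL-Constrained Steady-State Policy Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for Markov decision processes (MDP) under temporal, steady-state and reward constraints can be synthesized by a linear programme that contains one copy of the MDP for each state of an automaton. We ask how many copies are necessary. We prove unconditional lower bounds for all systems of linear or quadratic constraints that describe the satisfiable thresholds exactly, however the system is constructed.

To every non-empty ω-regular property we attach its number $\rho$ of residuals and a number $\kappa$ of incompatible recurrent behaviours. On large MDP that may contain silent states, the worst-case number of copies lies between $\max\{\rho,\kappa\}$ and $\rho\kappa$, up to absolute constants. It is $\Theta(\kappa)$ for every prefix-independent property and $\Theta(\rho)$ for every Boolean combination of safety properties. In particular, the general Rabin condition with $k$ pairs needs $\Theta(k)$ copies.

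For Linear Temporal Logic (LTL), doubly exponential size is necessary already for one fixed MDP and one steady-state constraint. For linear programmes and exponentially large MDP, a doubly exponential bound persists when the constraints are relaxed by an inverse polynomial in the size of the MDP.

## 1 Introduction

**Steady-state policy synthesis** asks for a policy that visits given sets of states of an MDP with prescribed long-run frequencies. Křetínský [2021] combines such constraints with an LTL formula and a long-run average reward. He translates the formula into a limit-deterministic Büchi automaton (LDBA), forms the product with the MDP, and writes one linear programme over the product. The thresholds enter only as right-hand sides, so the same programme describes all trade-offs between the requirements.

**The cost of the product.** The frequency and reward constraints add only a few rows to this programme, whereas the automaton multiplies its size. The same work compares acceptance conditions from this angle, remarking that its reduction would need several copies of the product for a Rabin condition and one for a parity condition.

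These are statements about one construction. Another programme might share variables between copies, move work into preprocessing, use binary variables, or avoid automata altogether. Lower bounds on automata do not exclude this, since some properties need arbitrarily large automata but only a constant number of copies (Example 2).

**Our contribution.** We bound the size of *all* linear and quadratic programmes that describe the satisfiable thresholds, allowing real coefficients and unlimited preprocessing. The main result treats each property separately, in the manner of the Myhill–Nerode theorem. Its proof uses a subsystem that is expensive to describe and that the property forces the policy to use in many independent ways. In summary:

- For each non-empty ω-regular property, the worst-case size over MDP with at most $m$ actions, silent states allowed, is $\Omega(\max\{\rho,\kappa\}\,m)$ and $O(\rho\kappa m)$ for large $m$. The constants are absolute, and the upper bound is attained by a linear programme (Theorem 1).
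- We obtain matching bounds for prefix-independent properties and for Boolean combinations of safety properties. The extra copies for Rabin conditions are unavoidable (Corollaries 1 and 2).
- A fixed MDP with one steady-state constraint requires size doubly exponential in the LTL formula. It requires size exponential in the automaton if arbitrary LDBA are allowed (Theorem 2).
- For linear programmes, $\delta$-satisfaction with $\delta$ inverse polynomial in the size of the MDP does not remove the double exponential (Theorem 3).

### 1.1 Related Work

*Steady-state control* originates in [Akshay et al., 2013]. Linear programmes for restricted classes of policies appear in [Velasquez, 2019; Atia et al., 2020]. The general solution of [Křetínský, 2021] builds on [Chatterjee et al., 2017] and is implemented, with Rabin automata, in [Bals et al., 2024]. Velasquez et al. [2022] give a mixed-integer programme for deterministic policies. We know of no lower bound on programme size in this line of work.

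*Lower bounds for LTL* concern running time or automata. The problem on MDP is 2EXPTIME-hard [Courcoubetis and Yannakakis, 1995], which leaves room for small programmes that are expensive to find. Deterministic automata and LDBA can be doubly exponential [Kupferman and Vardi, 2005; Sickert et al., 2016]. Schewe and Tang [2023] study the succinctness of the good-for-MDP automata of [Hahn et al., 2020]. Our formulae use the counter and address-matching techniques customary in such proofs.

*Extension complexity* measures the smallest linear description of a polytope [Yannakakis, 1991]. Goemans [2015] bounds it by counting faces. We count connected components instead, following Ben-Or [1983], and Theorem 3 is a reduction to [Braun et al., 2015]. Our gadget adapts to MDP the known folding constructions for conics [Ben-Tal and Nemirovski, 2001; Yarotsky, 2017]. Trade-off curves of MDP with superpolynomially many vertices appear in [Etessami et al., 2008].

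*Bounds for individual properties* are known for memory in games [Dziembowski et al., 1997; Colcombet et al., 2014], and our test for residuals resembles the arenas used there. The pruning and merging in our upper bound adapt the minimization procedure of Abu Radi and Kupferman [2019]. The synchronization argument comes from the theory of sofic shifts [Lind and Marcus, 1995, Section 3.3].

## 2 Preliminaries

### 2.1 Basic Definitions

**Markov decision processes.** An MDP $\mathcal G$ has finite sets $S$ of states and $A$ of actions, an initial state, a rational transition function $P:A\to\mathit{Dist}(S)$, and rewards $r:A\to\mathbb Q$. Each action is enabled in exactly one state, and each state enables some action.

There are two labellings. The steady-state constraints refer to $\nu:S\to2^{Ap}$, and the temporal property refers to $\lambda:S\to\Sigma\cup\{\varepsilon\}$. A state $s$ *emits* $\lambda(s)$ and is *silent* if $\lambda(s)=\varepsilon$. Every cycle must contain a non-silent state, so every run emits an infinite word. We put $|\mathcal G|=|A|$ and assume $|Ap|\le|\mathcal G|$.

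Silent states model steps that the property does not observe. If the property is insensitive to inserting the letter $\emptyset$, as a Rabin condition on propositions is, they can simply be labelled $\emptyset$.

**Policies.** A policy $\sigma$ maps histories to distributions over enabled actions. It induces a measure $\mathbb P^\sigma$ on runs, and $S_t$ denotes the $t$-th state. We freely give policies private coins and memory, which yields no new measures.

**End components.** An *end component* is a strongly connected set of states and actions that contains at least one action and all successors of its actions. Maximal ones are called MECs. Under any policy, the states and actions that occur infinitely often almost surely form an end component [Baier and Katoen, 2008].

### 2.2 Specifications

**ω-regular properties.** Every ω-regular $L\subseteq\Sigma^\omega$ is recognized by a complete deterministic parity automaton $\mathcal D$, whose $|\mathcal D|$ states we assume reachable. It accepts when the least priority among the states visited infinitely often is even.

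The product $\mathcal G\times\mathcal D$ has states $(s,q)$. On leaving such a state the automaton reads $\lambda(s)$, and it stays in $q$ if $s$ is silent. An end component of the product is *accepting* if its least priority is even. The union of two intersecting accepting end components is again accepting.

The *residuals* of $L$ are the languages $u^{-1}L=\{w\mid uw\in L\}$ for $u\in\Sigma^*$. They form a deterministic transition system $\mathcal R$ with $\rho(L)\le|\mathcal D|$ states. The property is *prefix-independent* if $\rho(L)=1$.

**Thresholds.** A real vector $\tau=(\theta,(\ell_p,u_p)_{p\in Ap},R)$ is *satisfiable* if some policy $\sigma$ ensures the following.

- (LTL) The emitted word lies in $L$ with probability at least $\theta$.
- (SSS) For each $p\in Ap$, all limit points of $\frac1T\sum_{t\le T}\mathbb P^\sigma[p\in\nu(S_t)]$ lie in $[\ell_p,u_p]$.
- (LRA) The expected limit inferior of the average reward is at least $R$.

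We write $\mathrm{Sat}(\mathcal G,L)$ for the set of satisfiable vectors. The set $\mathrm{Sat}_\delta(\mathcal G,L)$ is defined in the same way with $\ell_p-\delta$, $u_p+\delta$ and $R-\delta$. When the limit in (SSS) exists, we call it $\pi(p)$.

We use the known upper bound in the form in which it applies to a product.

**Lemma 1** ([Křetínský, 2021, Theorem 1]). *Let $B$ be a set of states of an MDP $\mathcal M$, and let $\mathbf{GF}B$ be the property of visiting $B$ infinitely often. Then $\mathrm{Sat}(\mathcal M,\mathbf{GF}B)$ is the projection of the solution set of a linear system with $O(|\mathcal M|)$ variables and non-strict constraints. The system is computable in polynomial time and depends on $B$ only through the set of MECs that meet $B$.* ∎

## 3 Problem Statement and Examples

> A **programme** for $(\mathcal G,L)$ is a finite system of equations and non-strict inequalities of degree at most two, with real coefficients, in the thresholds $\tau$ and auxiliary variables. It must be solvable exactly for $\tau\in\mathrm{Sat}(\mathcal G,L)$. It is **linear** if all degrees are at most one. Its **size** is the number of variables plus the number of inequalities.
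>
> **Programme size:** Given $L$, how large is the smallest programme in the worst case over MDP with $|\mathcal G|\le m$?

The definition covers non-convex constraints, binary variables (through $y^2=y$), and thresholds that multiply other variables. Equations are free. By the *number of copies* we mean the size divided by $m$.

**Example 1.** A silent state tosses a fair coin. Having seen the outcome, the policy emits $p$ or $q$, and the process restarts. Each of the four combinations has its own steady-state proposition.

Consider $\mathbf{FG}p\vee\mathbf{FG}q$. Every action belongs to an end component in which this property surely holds. The flow equations of a single copy admit the behaviour "$p$ after heads, $q$ after tails". However, no policy satisfying the property almost surely has these frequencies, because a run that has settled on $p$ still sees heads and tails equally often. One remedy is to describe the coin twice, once for each letter. △

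**Example 2.** The properties $\mathbf{GF}(p\wedge\mathbf X^nq)$ are pairwise distinct over a fixed alphabet, so their automata grow without bound. Yet a MEC that contains the pattern allows the policy to produce it infinitely often with vanishing frequency. Theorem 1 gives linear programmes of size $O(|\mathcal G|)$, independently of $n$. △

## 4 Programme Size for ω-Regular Properties

The difference between the two examples is whether recurrent behaviours can be mixed. We now make this precise.

A *petal* is a finite labelled Markov chain with an entry state and an exit. All its states are reachable from the entry and can reach the exit. A *flower* is an MDP that emits a finite word, its *stem*, and then enters a silent *hub* with $k$ actions. Action $j$ runs the $j$-th petal and returns to the hub at the exit. The flower is *rigid* for $L$ if:

- (R1) for each $j$, always choosing petal $j$ satisfies $L$ almost surely;
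- (R2) under every policy, almost every run that satisfies $L$ eventually uses only one petal.

Let $\kappa(L)$ be the largest number of petals in a rigid flower. In Example 2, choosing petals uniformly at random preserves almost-sure satisfaction, so $\kappa=\rho=1$.

For non-empty $L$ we have $1\le\kappa(L)\le|\mathcal D|$. The lower bound comes from any ultimately periodic word in $L$. For the upper bound, (R1) gives each petal a reachable accepting end component in the product of the flower with $\mathcal D$. If two of these shared a hub state, playing all actions of their union would violate (R2).

Our lower bounds rest on two lemmas.

**Lemma 2.** *Let $Z$ be a set of threshold vectors defined by equations of degree at most two. If $Z\cap\mathrm{Sat}(\mathcal G,L)$ consists of exactly $N\geq1$ points, then every programme for $(\mathcal G,L)$ has size at least $\log_3N$.*

*Proof.* By [Ben-Or, 1983, Theorem 2], a subset of $\mathbb R^v$ defined by $i$ inequalities and any number of equations, all of degree at most two, has at most $2\cdot3^{v+i-1}$ connected components. Add the equations of $Z$ to the programme. The solution set then projects onto $N$ points, so it has at least $N$ components. ∎

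The *gadget of depth $h$* has an entry state and levels $0,\dots,h$. Each level consists of four states, called *rails* $1,\dots,4$. The entry moves to rail 1 or rail 2 of level 0, each with probability $\frac12$. The actions in Fig. 1 lead from each level to the next. The rails of level $h$ are the *exits*.

| action | to rail 1 | to rail 2 | to rail 3 | to rail 4 |
|---|---|---|---|---|
| rail 1, first action | 1/2 | 0 | 0 | 1/2 |
| rail 1, second action | 0 | 1/2 | 0 | 1/2 |
| rail 2 | 1/4 | 1/4 | 1/2 | 0 |
| rail 3 | 0 | 0 | 1/8 | 7/8 |
| rail 4 | 0 | 0 | 0 | 1 |

*Figure 1: One level of the gadget.*

Let $K_h\subseteq\mathbb R^4$ be the set of exit distributions that policies can achieve. It is a polytope, being a linear image of the set of flows in an acyclic MDP. Define
$$g_h(\mu)=4\xi(1-\xi)-4^{-h}-\eta,\qquad\text{where }\xi=2^h\mu(1),\ \ \eta=2^h\mu(3).$$

**Lemma 3.** *The polynomial $g_h$ is non-negative on $K_h$ and vanishes at exactly $2^h$ points of $K_h$. These points have distinct first coordinates.*

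*Proof.* Fix a policy. Let $\mu_i$ be the distribution on level $i$, and put $\xi_i=2^i\mu_i(1)$ and $\eta_i=2^i\mu_i(3)$. Let $\alpha_i$ be the probability of the first action, given rail 1 of level $i$. Since $\mu_i(1)+\mu_i(2)=2^{-i}$, we have
$$2\xi_{i+1}-1=(2\alpha_i-1)\xi_i,\qquad \eta_{i+1}=1-\xi_i+\eta_i/4,$$
with $\xi_0=\frac12$ and $\eta_0=0$. In particular $0<\xi_i<1$. Substituting gives $g_0(\mu_0)=0$ and
$$g_{i+1}(\mu_{i+1})=\tfrac14\,g_i(\mu_i)+4\alpha_i(1-\alpha_i)\xi_i^2 .$$
Hence $g_h(\mu_h)\ge0$, with equality exactly when all $\alpha_i\in\{0,1\}$. In that case $\xi_i=|2\xi_{i+1}-1|$, and the sign of $2\xi_{i+1}-1$ determines $\alpha_i$. So the $2^h$ choices give distinct values of $\xi_h$. ∎

**Theorem 1** (Programme size for each property). *Let $L$ be a non-empty ω-regular property with a deterministic parity automaton $\mathcal D$. Write $\rho=\rho(L)$ and $\kappa=\kappa(L)$.*

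1. *For every $m$ that is sufficiently large in terms of $L$, there is an MDP $\mathcal G$ with silent states and $|\mathcal G|\le m$ such that every programme for $(\mathcal G,L)$ has size at least $\max\{\rho,\kappa\}\cdot m/20$.*
2. *For every MDP $\mathcal G$ there is a linear programme for $(\mathcal G,L)$ of size $O(\min\{\rho\kappa,|\mathcal D|\}\cdot|\mathcal G|)$, with an absolute constant. It is computable from $\mathcal G$ and $\mathcal D$ in polynomial time.*

*Proof sketch.* Appendix A contains the complete proof.

For the lower bound, we place a single silent gadget in front of a choice among $k$ options, which are residuals or petals. The specification prevents the choice from depending on the outcome of the gadget. The satisfiable thresholds then have a slice that is a scaled copy of $K_h^k$, although the MDP has only about $5h$ actions. Quadratic equations cut $2^{hk}$ points out of this slice.

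For the upper bound, the transient part of the programme tracks only the residual. The recurrent part keeps only the undominated accepting end components and merges states with equal futures. The surviving copies of a state that share a residual yield a rigid flower, so there are at most $\kappa$ of them. ∎

In the corollaries, "size" means the worst case of Section 3 for large $m$. The constants are absolute, and the statements hold for linear and for general programmes alike.

**Corollary 1.** *Let $L$ be non-empty and ω-regular. If $L$ is prefix-independent, the size is $\Theta(\kappa(L)\,m)$. If $L$ is a Boolean combination of ω-regular safety properties, the size is $\Theta(\rho(L)\,m)$, and the programme of Lemma 1 on the product with the minimal automaton attains it.*

*Proof.* In the first case $\rho=1$. In the second, $L$ has a deterministic weak Büchi automaton whose states are its residuals [Maler and Staiger, 1997]. ∎

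A *Muller condition* is a non-empty family $\mathcal F$ of non-empty subsets of $\Sigma$. It requires the set of letters seen infinitely often to belong to $\mathcal F$.

**Corollary 2.** *For a Muller condition $\mathcal F$ the size is $\Theta(km)$, where $k$ is the largest number of sets in $\mathcal F$ such that no union of two or more of them is in $\mathcal F$. In particular, it is $\Theta(m)$ for parity and Streett conditions. It is $\Theta(km)$ for the Rabin condition $\bigvee_{i\le k}(\mathbf{FG}\neg b_i\wedge\mathbf{GF}g_i)$ over $2k$ distinct propositions.*

*Proof.* Let $A_j$ be the set of letters of petal $j$. Any non-empty set can occur in this role. Almost surely, the letters seen infinitely often form the union of the $A_j$ over the petals used infinitely often. A policy can make this any non-empty set of petals. So a flower is rigid exactly when each $A_j$ is in $\mathcal F$ and no union of two or more of them is.

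Parity and Streett conditions are closed under union, so $\kappa=1$. For the Rabin condition, let $A_i$ consist of the single letter $\{g_i\}\cup\{b_j\mid j\ne i\}$. Any two of these letters together contain every $b_j$, so $\kappa\ge k$. Among any $k+1$ accepting sets, two satisfy the same pair, and then so does their union. Hence $\kappa=k$. ∎

## 5 Complexity

The MDP of Theorem 1 is large compared with the automaton, and it has many steady-state constraints. Neither is needed for the worst case over formulae, because a short formula can force a small MDP to unroll a very deep gadget.

**Theorem 2.** *There are MDP $\mathcal G_m$ of size $O(m)$, each with one steady-state proposition, such that $\mathcal G_1$ has no silent states and the following holds for all $m,n\ge1$.*

1. *There is an LTL formula $\varphi_n$ with $O(n)$ distinct subformulae and length $O(n^2)$ for which every programme on $\mathcal G_m$ has size at least $m\cdot2^{2^n}/2$.*
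2. *There is an LDBA with $O(n)$ states for whose language every programme on $\mathcal G_m$ has size at least $m\cdot2^n/2$.*

The proof is in Appendix B. A formula with $n$ subformulae has a deterministic parity automaton with $2^{2^{O(n)}}$ states. So the worst-case size for LTL is $m\cdot2^{2^{\Theta(n)}}$.

The second part concerns the polynomial bound that [Křetínský, 2021, Section 5] states for properties given directly as LDBA. The product is known to be correct only for suitable LDBA [Sickert et al., 2016; Hahn et al., 2020]. Theorem 2 shows that no other programme of polynomial size can dispense with this restriction.

Theorem 2 relies on extremely fine differences between thresholds. For linear programmes and larger MDP, inverse polynomial precision is enough.

**Theorem 3.** *For every $n$ there are an MDP $\mathcal G$ of size $\Theta(4^n)$ without silent states and an LTL formula $\varphi$ of length $O(n)$ with the following property. For $\delta=16^{-n}$, every linear system whose projection lies between $\mathrm{Sat}(\mathcal G,\varphi)$ and $\mathrm{Sat}_\delta(\mathcal G,\varphi)$ has $2^{\Omega(2^n)}$ inequalities.*

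*Proof.* Let $N=2^n$. The policy first declares bits $z_0,\dots,z_{N-1}$ in turn. The letter for $z_i$ contains $\mathit{decl}$, encodes $i$ in propositions $a_1,\dots,a_n$, and contains $z$ exactly if $z_i=1$.

Next, chance draws a pair $(i,j)$ uniformly, and the policy claims values for $z_i$ and $z_j$. Chance selects one of the two claims and moves to a sink. The letter of the sink encodes the selected index in $b_1,\dots,b_n$ and the claimed bit in $z'$. The steady-state proposition $p_{ij}$ holds in the two sinks that follow the claims $(1,1)$ for $(i,j)$. All remaining states emit $\emptyset$, and all rewards are zero. Put
$$\varphi=\mathbf G\Big(\mathit{decl}\wedge\bigwedge_{l\le n}(a_l\leftrightarrow\mathbf Fb_l)\ \to\ (z\leftrightarrow\mathbf Fz')\Big).$$

The formula holds almost surely exactly when the claims are almost surely true. Under this condition, the matrices $(N^2\pi(p_{ij}))_{i,j}$ range over $\mathrm{COR}=\mathrm{conv}\{vv^\top\mid v\in\{0,1\}^N\}$.

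Take a system as in the statement. Substitute $\theta=1$, $R=0$ and $\ell_{p_{ij}}=u_{p_{ij}}=x_{ij}/N^2$. The projection to $x$ contains $\mathrm{COR}$, and each of its points is within $N^2\delta$ of a point of $\mathrm{COR}$ in every coordinate.

For $v\in\{0,1\}^N$, the inequality $\langle2\,\mathrm{diag}(v)-vv^\top,x\rangle\le1$ is valid on $\mathrm{COR}$ and has coefficients in $\{-1,0,1\}$. So it holds on the projection with right-hand side $1+N^4\delta=2$. By [Braun et al., 2015, Section 4], any linear system whose projection contains $\mathrm{COR}$ and satisfies all these relaxed inequalities has $2^{\Omega(N)}$ inequalities. ∎

## 6 Discussion

In the worst case, the multiplicative cost of the temporal property cannot be avoided by a different programme. The scope of this conclusion is as follows.

- Theorems 1 and 2 concern programmes that are exact for all real thresholds, as the programme of Lemma 1 is. They do not bound the running time of an algorithm that receives one rational threshold vector.
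- Binary variables are covered, but unbounded integer variables are not.
- The lower bound of Theorem 1 needs silent states, or a letter that the property ignores. Without them, a property may be decided before a deep gadget has been traversed.
- When both $\rho$ and $\kappa$ are large, Theorem 1 determines the number of copies only up to squaring. We leave open when recurrent copies can be shared between different residuals.

# Appendix

## A Proof of Theorem 1

### Part (1): the lower bound

We give two constructions, each with a parameter $k$. Both contain one silent gadget of depth $h$, and their number of further actions does not depend on $h$. Their rewards are zero, and their steady-state propositions are $p_{j,e}$ for $j\le k$ and $e\le4$. For each we find constants $c_j>0$ such that:

> (∗) For vectors $\mu_1,\dots,\mu_k\in\mathbb R^4$ with coordinate sums 1, some policy satisfies $L$ almost surely with $\pi(p_{j,e})=c_j\mu_j(e)$ for all $j,e$ if and only if every $\mu_j$ lies in $K_h$.

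Given (∗), write $\mu_j(e)=\ell_{p_{j,e}}/c_j$. Define $Z$ by $\theta=1$, $R=0$, $\ell=u$, $\sum_e\mu_j(e)=1$ and $g_h(\mu_j)=0$ for all $j$. By Lemma 3, $Z$ contains exactly $2^{hk}$ satisfiable vectors. By Lemma 2, every programme has size at least $hk\log_32$.

For large $m$ we can take $h\ge m/6$, so the size is at least $km/10$. The first construction has $k\ge\rho/2$ and the second has $k=\kappa$, which proves the claim.

**Residuals.** Let $L_i=u_i^{-1}L$, for $i\le k$, be the distinct non-empty residuals. Number them so that $L_j\subseteq L_i$ implies $j\le i$. Every non-empty ω-regular language contains an ultimately periodic word. Hence there are finite non-empty sets $V_j\subseteq L_j$ of such words for which $V_j\subseteq L_i$ implies $L_j\subseteq L_i$.

The MDP draws $i$ uniformly, emits $u_i$ along a path of its own, and enters the gadget. At exit $e$ the policy announces some $j\le k$. This leads to a Markov chain that emits a uniformly chosen word of $V_j$ and whose states all carry $p_{j,e}$. Thus $\pi(p_{j,e})$ is the probability of exit $e$ together with announcement $j$. Put $c_j=1/k$.

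If all $\mu_j\in K_h$, the policy answers the draw $i$ by realizing $\mu_i$ and announcing $i$.

Conversely, take a policy as in (∗), and let $M_{ij}$ be the probability of announcing $j$ given the draw $i$. Each announcement has total probability $1/k$, so $M$ is doubly stochastic. If $M_{ij}>0$, almost-sure satisfaction gives $V_j\subseteq L_i$ and hence $j\le i$. A triangular doubly stochastic matrix is the identity. So $\mu_j$ is the exit distribution given the draw $j$, and it lies in $K_h$.

**Flowers.** Take a rigid flower with $k=\kappa$ petals and replace its hub by the gadget. At exit $e$ the policy chooses $j$. The run passes through a silent state $(j,e)$ carrying $p_{j,e}$, traverses petal $j$, and returns to the entry of the gadget. All paths through the gadget have the same length. So a round with petal $j$ has a finite expected length $T_j$ that is independent of the policy. Put $c_j=1/(kT_j)$.

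If all $\mu_j\in K_h$, the policy draws $j$ uniformly once. In every round it then realizes $\mu_j$ and chooses $j$. It satisfies $L$ almost surely by (R1), and the elementary renewal theorem gives the required frequencies.

Conversely, take a policy as in (∗). Simulating the gadget privately turns it into a policy on the flower. By (R2), the events $Q_j$ that the run eventually uses only petal $j$ have total probability one.

Let $I_t$ indicate that the gadget is entered at step $t$. In that case let $O_t\in\mathbb R^4$ be the unit vector of the exit then reached, and otherwise let $O_t=0$. Let $\mathcal H_t$ be the history up to step $t$. As $t\to\infty$,
$$
\begin{aligned}
\big(\mathbb P[S_{t+h+2}=(j,e)]\big)_{e\le4}
&=\mathbb E\big[I_t\,O_t\,\mathbf 1_{Q_j}\big]+o(1)\\
&=\mathbb E\big[I_t\,O_t\,\mathbb P[Q_j\mid\mathcal H_t]\big]+o(1)\\
&=\mathbb E\big[I_t\,\mathbb P[Q_j\mid\mathcal H_t]\;\mathbb E[O_t\mid\mathcal H_t]\big]+o(1).
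\end{aligned}
$$
The first equality uses dominated convergence: almost surely, in all late rounds, petal $j$ is chosen exactly when $Q_j$ holds. The second is Lévy's zero–one law.

Whenever $I_t=1$, we have $\mathbb E[O_t\mid\mathcal H_t]\in K_h$. So the last expectation lies in the cone generated by $K_h$, which is closed and convex. Averaging over $t$ puts $c_j\mu_j$ in this cone. As the coordinates of $\mu_j$ sum to 1, we get $\mu_j\in K_h$.

### Part (2): the upper bound

**Pruning and merging.** Call the maximal accepting end components of $\mathcal G\times\mathcal D$ *components*. They are pairwise disjoint. For a state $x=(s,q)$ of a component, we use the following notation.

- The *type* of $x$ is the state $(s,L_q)$ of $\mathcal G\times\mathcal R$, where $L_q$ is the language accepted from $q$.
- $F(x)$ is the set of finite paths of $\mathcal G$ from $s$ whose lift from $x$ uses only states and actions of the component.
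- For $w\in F(x)$, the last state of this lift is $x\cdot w$.

Write $x\sqsubseteq y$ if $x$ and $y$ have the same type and $F(x)\subseteq F(y)$. The definitions give
$$x\sqsubseteq y\ \text{ and }\ w\in F(x)\quad\Longrightarrow\quad x\cdot w\sqsubseteq y\cdot w.\tag{1}$$

For components, write $C\preceq C'$ if some state of $C$ is below some state of $C'$. By (1) and strong connectivity, every state of $C$ is then below some state of $C'$. Hence $\preceq$ is a preorder. Keep one component from each maximal equivalence class, and let $Y$ be the union of the kept components. Then:

- (P1) every state of a component is below some state of $Y$;
- (P2) comparable states of $Y$ lie in the same component.

Let $H$ be the quotient of $Y$ that identifies $x$ and $y$ when $x\sqsubseteq y\sqsubseteq x$. Identified states allow the same actions of $\mathcal G$, and by (1) their successors are identified too. So $H$ is an MDP without an initial state, and by (P2) it is a disjoint union of strongly connected parts. Types, $F$ and $x\cdot w$ carry over to $H$, where $\sqsubseteq$ is a partial order.

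**The programme.** Let $\mathcal M_Y$ be the disjoint union of $\mathcal G\times\mathcal R$ and $Y$, started in the former. For each $x\in Y$ and each action of $x$ in $Y$, add a *jump*: a copy of this action, with the same successors, enabled in the type of $x$. Rewards and steady-state propositions are inherited from $\mathcal G$. Define $\mathcal M_H$ in the same way from $H$. We claim that
$$\mathrm{Sat}(\mathcal G,L)=\mathrm{Sat}(\mathcal M_Y,\mathbf{GF}Y)=\mathrm{Sat}(\mathcal M_H,\mathbf{GF}H).\tag{2}$$

For the second equality, policies transfer in both directions without changing the underlying run of $\mathcal G$ or the time of the jump. In one direction the policy chooses a representative at the jump. In the other it remembers the current state of $Y$.

Next let $\tau\in\mathrm{Sat}(\mathcal M_Y,\mathbf{GF}Y)$. Let $B$ consist of the states of $Y$ that have the least priority in their component. The kept components are MECs of $\mathcal M_Y$, so $B$ and $Y$ meet the same MECs. By Lemma 1, $\tau\in\mathrm{Sat}(\mathcal M_Y,\mathbf{GF}B)$.

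A run that visits $B$ infinitely often jumps through an action of some $(s,q)\in Y$, at a moment when the residual of the emitted prefix is $L_q$. The rest of its word is accepted from $q$, so the whole word is in $L$. Simulating the policy on $\mathcal G$ shows that $\tau\in\mathrm{Sat}(\mathcal G,L)$.

Conversely, let $\sigma$ satisfy $\tau$ on $\mathcal G$, and view it on $\mathcal G\times\mathcal D$. Let $E_N$ be the event that from step $N$ on, the run uses only states and actions of one component. These events increase to an event $E$, and $\mathbb P[E]\ge\theta$ because the states and actions seen infinitely often almost surely form an end component. By Lévy's law there are events $J_N$, determined by the history up to step $N$, such that $\epsilon_N:=\mathbb P[J_N\triangle E_N]\to0$.

Define a policy on $\mathcal M_Y$ that imitates $\sigma$ in $\mathcal G\times\mathcal R$. Suppose that $J_N$ holds and that the state $x$ of $\mathcal G\times\mathcal D$ at step $N$ lies in a component. The policy then picks $y\in Y$ with $x\sqsubseteq y$ and continues the imitation from $y$, beginning with a jump. If a required action is unavailable, it plays arbitrarily from then on.

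On $J_N\cap E_N$ the imitation never fails, because $F(x)\subseteq F(y)$. So the underlying runs of the two policies can be coupled to agree with probability at least $1-\epsilon_N$. Moreover, $Y$ is reached with probability at least $\mathbb P[E_N]-\epsilon_N$. The averages in (SSS) change by at most $\epsilon_N$, and the reward by at most $2\epsilon_N\max|r|$. Thus $\tau$ lies in the closure of $\mathrm{Sat}(\mathcal M_Y,\mathbf{GF}Y)$. This set is a polyhedron by Lemma 1, which proves (2).

By (2) and Lemma 1, there is a linear programme for $(\mathcal G,L)$ of size $O(\rho|\mathcal G|+|H|)$, where $|H|$ counts actions. Clearly $|H|\le|\mathcal D|\,|\mathcal G|$. The construction uses only end-component decompositions and inclusion tests between deterministic automata, so it takes polynomial time.

It remains to show that each type has at most $\kappa$ states in $H$, which gives $|H|\le\rho\kappa|\mathcal G|$.

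**Synchronizing loops.** Fix a type $(s,\Lambda)$ and let $T=\{x_1,\dots,x_k\}$ be its states in $H$. For a set $U$ of states, put $U\cdot w=\{y\cdot w\mid y\in U,\ w\in F(y)\}$. We claim that each $x\in T$ has a path $z\in F(x)$ with at least one step such that $T\cdot z=\{x\}$.

Choose $w\in F(x)$ minimizing $|T\cdot w|$, and put $x'=x\cdot w$. Let $y'=y\cdot w$, with $y\in T$, be any element of $T\cdot w$. If there were some $v\in F(x')\setminus F(y')$, then $wv$ would contradict minimality. Hence $x'\sqsubseteq y'$. By (P2), $y'$ and $y$ lie in the strongly connected part of $x$.

Suppose that $y'\ne x'$. Then there is some $v\in F(y')\setminus F(x')$. Take $w_0\in F(x)$ with $x\cdot w_0=y$. Types evolve deterministically, so $T\cdot w_0\subseteq T$. Therefore $w_0wv\in F(x)$ and $T\cdot w_0wv\subseteq(T\cdot w)\cdot v$. The last set is smaller than $T\cdot w$, because $x'$ cannot follow $v$. This contradicts minimality.

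So $T\cdot w=\{x'\}$. Extending $w$ by a path with at least one step from $x'$ to $x$ proves the claim. Write $z_j$ for the loop obtained for $x_j$.

**A rigid flower.** Take a stem $u$ with $u^{-1}L=\Lambda$. Petal $j$ starts in $x_j$ and walks in $H$, choosing actions uniformly at random. It exits as soon as it has traversed the loop $z_j$ from $x_j$. It emits the labels of the states it leaves. Remembering the last $|z_j|$ steps makes it a finite Markov chain, and strong connectivity makes its exit reachable from every state.

A *traversal* of petal $j$ is the path of $\mathcal G$ followed from its entry to its exit. It has the form $w'z_j$ with $x_j\cdot w'=x_j$. Since $T\cdot w'\subseteq T$, we obtain
$$T\cdot w=\{x_j\}\quad\text{for every traversal }w\text{ of petal }j.\tag{3}$$

Always choosing petal $j$ produces the uniform random walk from $x_j$. This lifts to the uniform random walk in a kept component, which almost surely visits all its states infinitely often. Its word therefore lies in $\Lambda$, and (R1) holds.

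For (R2), it suffices to show that every reachable accepting end component $C$ of the product of the flower with $\mathcal D$ uses only one petal. Map petal states to their underlying states of $\mathcal G$, and map the hub to $s$. Map each transition of a petal to its underlying step of $\mathcal G$.

The image of $C$ in $\mathcal G\times\mathcal D$ is strongly connected. It is closed under the successors of its actions, since a petal keeps all outcomes of each action it uses. It also has the same automaton states as $C$. So it is an accepting end component and lies within a component. Its hub states have type $(s,\Lambda)$, because traversals are loops in $H$.

Suppose that within $C$ a traversal $w$ of petal $j$ can be followed by petal $l$. By (P1), the image of the hub state where $w$ begins is below a representative of some $y\in T$. For every traversal $v$ of petal $l$, the path $wv$ can be followed in $C$, and so $wv\in F(y)$. By (3), $y\cdot w=x_j$. Hence $v\in F(x_j)$, and (3) also gives $x_j\cdot v=x_l$.

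Every path in $F(x_l)$ is either a prefix of a traversal of petal $l$, or such a traversal followed by a path in $F(x_l)$. In both cases it belongs to $F(x_j)$. Thus $x_l\sqsubseteq x_j$.

Since $C$ is strongly connected, the relation "can be followed by" connects any two of its petals in both directions. Antisymmetry of $\sqsubseteq$ leaves only one petal. So the flower is rigid, and $k\le\kappa$. ∎

## B Proof of Theorem 2

**The MDP.** Let $\Sigma=2^{\{\mathit{on},\mathit{sep},\mathit{bit},\mathit{stop}\}}$. The MDP $\mathcal G_m$ has states $(e,\gamma,i)$, where $e$ is a rail, $\gamma\subseteq\{\mathit{sep},\mathit{bit}\}$ and $0\le i<m$. Such a state emits $\{\mathit{on}\}\cup\gamma$ if $i=0$, in which case we say that $\gamma$ is *written*. Otherwise it is silent. There is also one sink for each rail, emitting $\{\mathit{stop}\}$, and a sink *cut*, emitting $\emptyset$.

In $(e,\gamma,0)$ the policy has two options.

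- It may *stop*, which leads to the sink of rail $e$.
- It may *continue*, choosing a letter $\gamma'$ and an action of Fig. 1 for rail $e$. With probability $\frac12$ the run is cut. Otherwise it moves to $(e',\gamma',1\bmod m)$, with $e'$ drawn according to that action.

In $(e,\gamma,i)$ with $i>0$, the policy chooses an action of Fig. 1 and the run moves to $(e',\gamma,(i+1)\bmod m)$. The initial state is $(\mathit{entry},\emptyset,0)$. It cannot stop, and it uses the entry action of the gadget.

The only steady-state proposition $p$ holds in the sink of rail 1. The loop at the sink of rail 3 has reward 1, and all other rewards are 0.

**Clocks.** Call a property a *clock of length $N$* if there is a word $w$ of length $N$, beginning with $\emptyset$, for which the following holds. A policy satisfies the property almost surely exactly if, unless cut, it almost surely writes $w$ and then stops.

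Under such a policy the run stops with probability $2^{1-N}$. The cuts are independent coin tosses. So, conditioned on stopping, the run has passed through a gadget of depth $h=(N-1)m-1$, and the achievable distributions of the final rail form $K_h$.

Hence a vector with $\theta=1$ and $\ell_p=u_p$ is satisfiable exactly if $\ell_p=2^{1-N}\mu(1)$ and $R\le2^{1-N}\mu(3)$ for some $\mu\in K_h$. Add the equation
$$4\xi(1-\xi)-4^{-h}-\eta=0,\qquad\text{where }\xi=2^{h+N-1}\ell_p,\ \ \eta=2^{h+N-1}R.$$
Its left-hand side is at least $g_h(\mu)\ge0$, and it exceeds $g_h(\mu)$ unless $R=2^{1-N}\mu(3)$. By Lemma 3, exactly $2^h$ vectors remain. By Lemma 2, every programme has size at least $h\log_32\ge(N-2)m/2$.

It therefore suffices to build clocks of length at least $2^{2^n}+2$ for part (1) and at least $2^n+2$ for part (2).

**Part (1).** A *block* consists of $n$ address letters followed by one data letter. Only the data letter contains $\mathit{sep}$, and each letter stores a digit in $\mathit{bit}$. *Row $t$* consists of $2^n$ blocks with addresses $0,\dots,2^n-1$, whose data digits spell $t$. All numbers are written with the most significant digit first.

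The word $w$ lists rows $0,1,2,\dots$ and ends with the first block that has address 0 and data 1. Its length is $(n+1)(2^n\cdot2^{2^n-1}+1)\ge2^{2^n}+2$.

We evaluate formulae on a finite written word followed by the letters of a sink. Define
$$
\begin{aligned}
\mathit{blk}&=\mathbf X^n\mathit{sep},\qquad \mathit{dat}=\mathbf X^n\mathit{bit},\\
\mathit{full}&=\mathit{blk}\wedge(\mathit{bit}\,\mathbf U\,\mathit{sep}),\qquad
\mathit{last}=\mathit{blk}\wedge\mathbf X^{n+1}\neg\mathit{on},\\
\mathit{same}&=\mathit{blk}\wedge\textstyle\bigwedge_{0\le i<n}\big(\mathbf X^i\mathit{bit}\leftrightarrow\mathbf F(\mathit{last}\wedge\mathbf X^i\mathit{bit})\big),\\
\mathit{prev}&=\mathit{same}\wedge\neg\mathit{last}\wedge\mathbf F\mathit{last}\wedge\mathbf{XG}(\mathit{same}\to\mathit{last}),\\
\mathit{carry}&=\mathit{full}\vee\mathbf X\neg\big(\neg\mathit{full}\ \mathbf U\ (\mathit{blk}\wedge\neg\mathit{dat})\big).
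\end{aligned}
$$
When separators and addresses are correct, these formulae have the following meanings.

- $\mathit{blk}$ marks the first letters of complete blocks, and there $\mathit{dat}$ gives the data digit.
- $\mathit{full}$ marks the final block of a row.
- $\mathit{last}$ marks the block, if any, that ends at the last written letter.
- $\mathit{prev}$ marks the block, if any, with the same address one row earlier.
- At a block of a complete row, $\mathit{carry}$ says that all later data digits of the row are 1.

With $\oplus$ for exclusive or, let $\varphi_n$ be the conjunction of
$$
\begin{aligned}
\psi_1&=\textstyle\bigwedge_{0\le i<n}\mathbf X^i(\neg\mathit{sep}\wedge\neg\mathit{bit})\ \wedge\ \mathbf X^n(\mathit{on}\to\mathit{sep}),\\
\psi_2&=\mathbf G\big(\mathbf X^{n+1}\mathit{on}\to(\mathbf X^{n+1}\mathit{sep}\leftrightarrow\mathit{sep})\big),\\
\psi_3&=\mathbf G\big(\mathbf X^{n+1}\mathit{on}\wedge\neg\mathit{sep}\to(\mathbf X^{n+1}\mathit{bit}\leftrightarrow(\mathit{bit}\oplus\mathbf X(\mathit{bit}\,\mathbf U\,\mathit{sep})))\big),\\
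\psi_4&=\neg\big(\neg\mathit{full}\ \mathbf U\ (\mathit{blk}\wedge\mathit{dat})\big),\\
\psi_5&=\mathbf G\big(\mathit{prev}\to(\mathbf F(\mathit{last}\wedge\mathit{dat})\leftrightarrow(\mathit{dat}\oplus\mathit{carry}))\big),\\
\psi_6&=\mathbf F\mathit{stop}\leftrightarrow\mathbf F\big(\mathit{blk}\wedge(\neg\mathit{bit}\,\mathbf U\,\mathit{sep})\wedge\mathit{dat}\big).
\end{aligned}
$$
This formula has $O(n)$ distinct subformulae and length $O(n^2)$.

An increment flips a digit exactly when all less significant digits are 1. Hence every non-empty prefix of $w$ satisfies $\psi_1,\dots,\psi_5$. If a proper prefix of $w$ is extended by a wrong letter, one of them fails:

- a wrong value of $\mathit{sep}$ violates $\psi_1$ or $\psi_2$;
- otherwise, a wrong address digit violates $\psi_1$ or $\psi_3$;
- a wrong data digit violates $\psi_4$ in row 0 and $\psi_5$ in later rows.

On prefixes of $w$, the formula $\psi_6$ says that the run ends by stopping exactly if all of $w$ has been written.

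After each written letter the run ends with positive probability, either by stopping or by a cut. By induction on the length of the written word, almost-sure satisfaction forces the policy to write $w$ and to stop precisely at its end. Conversely, every such policy satisfies $\varphi_n$ almost surely. So $\varphi_n$ is a clock.

**Part (2).** Let $w$ be row 0, which has length $(n+1)2^n\ge2^n+2$. The automaton has an initial state and a waiting state. It may jump once into one of two deterministic checkers, each ending in an accepting or a rejecting sink. It is therefore an LDBA.

The first checker can be entered only on the first letter. It accepts if a prefix of the first block is followed by a cut.

The second checker can be entered on any letter. It expects exactly $n+2$ written letters followed by the letter of a sink, and it checks three conditions.

- The last written letter agrees with the bodies of $\psi_2$ and $\psi_3$, evaluated at the first of the $n+2$ letters.
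- The last written letter does not contain both $\mathit{sep}$ and $\mathit{bit}$.
- The sink emits $\mathit{stop}$ exactly if the last $n+1$ written letters form a block whose address digits are all 1.

Each checker needs only a counter up to $n+3$ and a constant number of flags, so the automaton has $O(n)$ states.

Suppose that all written letters except the last form a proper prefix of $w$. Then the automaton accepts exactly if the last letter is the correct next letter of $w$ and the run has stopped precisely when $w$ is complete. The induction of part (1) shows that its language is a clock. ∎
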